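# Softmin Sparsifiers: Pruning a Decision Graph Before Its Costs Are Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy inverse optimal control computes a softmin over all paths of a state-space graph, and repeats the computation whenever the learned costs change. We show that the graph can be pruned once, before those costs are known. Every directed graph on $n$ states has a reweighted subgraph with $e^{O(M)}\epsilon^{-2}n\log^6 n$ edges that works simultaneously for all state costs changing the forward and backward one-step log-probabilities by at most $M$. The subgraph gives two-sided bounds on the resulting change in softmin distance, with relative error $\epsilon$ for nonnegative costs. Its size does not depend on the horizon, the mixing time or the number of features. We prove that both $\epsilon^{-2}$ and an exponential in $M$ are necessary, and that no such subgraph exists for the hard minimum. For undirected graphs we remove the condition on probabilities, obtaining stretch $O(k)$ with $O(n^{1+1/k}\log^6 n)$ edges for all bounded costs, starts and goals.

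## 1 Introduction

Predictive inverse optimal control (IOC) [15, 7] explains demonstrations by a distribution in which a path's probability decays exponentially with its cost. The main expense in fitting this model is its normalizer, the softmin distance from start to goal.

Monfort et al. [11] introduced Softstar, which searches for a subset of paths whose softmin is close to that of all paths. They observe that whether a small subset exists depends on both the graph and the cost weights. Their search is therefore repeated as the weights are learned. Cores of Markov decision processes [10] are similarly tied to given transition probabilities.

We ask whether a single approximation set can serve all the costs a learner might try. Graph sparsification answers two related questions. Spanners [2] approximate minimum path costs, but for one fixed cost function on an undirected graph. Spectral sparsifiers [13, 3] and their directed extensions [5, 4, 1] approximate quadratic and bilinear forms of a Markov chain. A softmin distance, however, is the logarithm of a quantity that is typically exponentially small, and normwise approximation does not by itself resolve such quantities [8]. Expander Chernoff bounds [9] do control exponential moments, in the special case where the original process consists of independent samples.

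We prove that every directed graph has a sparse subgraph preserving the softmin for all state costs whose effect on individual decisions is bounded. To our knowledge, this is the first such guarantee that is uniform over costs and independent of the horizon. The main new step is to show that the inequality between arithmetic and geometric means survives when one of its sides is sparsified. We also give lower bounds, and a spanner theorem that needs no assumption on individual decisions.

## 2 Background

### 2.1 State-space graphs and predictive inverse optimal control

Let $\mathcal G=(\mathcal S,\mathcal E)$ be a directed graph on $n$ states, with cycles allowed. The start $s_1$ has no incoming edges, the goal $s_T$ has no outgoing edges, and every state lies on a path between them.

Fix arbitrary reference edge costs $c_0$ for which the sum of $e^{-c_0(\text{path})}$ over start-to-goal paths converges. The normalized path distribution is generated by the policy
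$$P(u,v)=e^{h_{\rm soft}(u)-c_0(u,v)-h_{\rm soft}(v)},$$
where $h_{\rm soft}$ is the softmin cost-to-go [15, 11]. Let $\pi(u)$ be the expected number of visits to $u$, so $\pi(s_1)=\pi(s_T)=1$. Let $w(u,v)=\pi(u)P(u,v)$ be the expected edge counts.

The learner adds a state cost $q$, for example $q(u)=\theta^\top\mathbf f(u)$ with any features. The softmin cost-to-go then changes by
$$V_q(s)=-\log\mathbb E_P\Big[\exp\Big(-\sum_{i<\tau}q(X_i)\Big)\,\Big|\,X_0=s\Big],\tag{1}$$
where $\tau$ is the arrival time at the goal. For another policy $P'$, we write $V'_q$ for the same quantity. Running inference under $P'$ amounts to using the subgraph on which $P'>0$, with reference costs $c_0+\log(P/P')$.

### 2.2 Bilinear sparsification

Give each state $u$ a tail copy $u^+$ and a head copy $u^-$, and regard an edge $(u,v)$ as joining $u^+$ to $v^-$. For a function $f$ on the copies, define its energy
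$$E_w(f)=\sum_{(u,v)\in\mathcal E}w(u,v)\,|f(u^+)-f(v^-)|^2 .$$

**Definition 1** *Weights $w'\ge0$ on $\mathcal E$ are $\eta$-close to $w$ if they give every state the same weighted in-degree and out-degree as $w$, and for all real $f,g$,*
$$\Big|\sum_{(u,v)}(w'-w)(u,v)\,f(u^+)g(v^-)\Big|\le\eta\sqrt{E_w(f)E_w(g)}.$$

This is a form of the singular value approximation of Ahmadinejad et al. [1]. Expanding squares gives $|E_{w'}-E_w|\le2\eta E_w$. Thus for $\eta\le1/4$ the two energies agree within a factor of two, and $w$ is $2\eta$-close to $w'$.

## 3 Approach

We prune using only the reference edge counts, and then show that the pruned graph remains accurate under other costs. All unspecified constants are absolute.

### 3.1 Costs as changes of policy

Suppose $V_q$ is finite. Let $\pi_q$ be the expected visit counts under $c_0+q$, and put $r=\pi_q/\pi$. For each edge define
$$t(u,v)=V_q(u)-q(u)-V_q(v),\qquad \bar t(u,v)=t(u,v)+\log r(u)-\log r(v).$$
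Here $t$ is the change in the log-probability that $u$ is followed by $v$, and $\bar t$ is the change in the log-probability that $v$ was preceded by $u$. Consequently,
$$\sum_v w(u,v)e^{t(u,v)}=\pi(u)\quad(u\ne s_T),\qquad \sum_u w(u,v)e^{\bar t(u,v)}=\pi(v)\quad(v\ne s_1).\tag{2}$$

**Definition 2** *A cost $q$ with finite $V_q$ is forward $M$-bounded if $|t|\le M$ on every edge. It is $M$-bounded if also $|\bar t|\le M$ on every edge.*

Forward boundedness resembles the assumption in imitation learning that one wrong action has a bounded effect on the cost-to-go [12]. Both conditions concern single steps. The probability of a path of length $L$ may still change by a factor $e^{\pm ML}$.

### 3.2 Challenges and sparsification desiderata

Sampling successors independently at each state creates errors that accumulate with the horizon. In addition, the costs may be chosen after the sample is seen. We seek:

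1. *One subgraph for all bounded costs;*
2. *A size independent of the horizon and the number of features;*
3. *Upper and lower bounds computable from the subgraph alone.*

### 3.3 Pruning along short cycles

Algorithm 1 uses the alternating-cycle method of Chu et al. [4], also used in [1]. We include a proof because expected edge counts can span an arbitrary range. The *leverage* of an edge is the largest fraction of $E_w(f)$ it can contribute, over all $f$ of positive energy.

**Algorithm 1** Cost-oblivious pruning

```
Input:  expected edge counts w, tolerance η
Output: sparse policy P'
Set w' = w
while w' has m > C n log^6(n)/η² nonzero edges do
    In the graph of copies, take the edges of w'-leverage at most 4n/m
    Extract edge-disjoint cycles of length O(log n) until < 4n remain
    for each cycle do
        Let α be its smallest weight
        Alternately add and subtract α around it, with a random sign
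    end
    Keep the update if at least half of the cycles lost an edge and the
      new weights are O(log²(n) sqrt(n/m))-close to the previous ones
end
return P'(u,v) = w'(u,v)/π(u)
```

**Lemma 1** *For any nonnegative weights $w$ and $0<\eta\le1/4$, Algorithm 1 finds $\eta$-close weights on $O(\eta^{-2}n\log^6n)$ edges, using an expected polynomial number of arithmetic operations.*

### 3.4 From bilinear to exponential error bounds

Let $0<|a|\le1/4$, let $b\in\{0,\operatorname{sgn}(a)/8\}$, and put $\gamma=a+b$. Given a positive function $\rho$ on states and edge functions $t,\bar t$, associate four numbers with the edge $(u,v)$:
$$\rho_ue^{t},\quad \rho_ve^{\bar t},\quad \rho_u,\quad \rho_v .$$
Their arithmetic and geometric means with weights $1-2a-b,\ b,\ a,\ a$ are
$$\mathrm{AM}=(1-2a-b)\rho_ue^t+b\rho_ve^{\bar t}+a\rho_u+a\rho_v,\qquad \mathrm{GM}=\rho_u(\rho_v/\rho_u)^\gamma e^y,$$
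where $y=(1-2a-b)t+b\bar t$. Classically, $\mathrm{AM}\ge\mathrm{GM}$ when $\gamma>0$, and the inequality reverses when $\gamma<0$.

**Lemma 2** *There are constants $C,c>0$ with the following property. Let $M\ge1$. Suppose that on every edge $|t|\le M$, that $|\bar t|\le M$ if $b\neq0$, and that $y(u,v)=\psi(u^+)-\psi(v^-)$ for some function $\psi$. If $w'$ is $\eta$-close to $w$ with $\eta\le|a|e^{-CM/|\gamma|}$, then for every $\rho>0$,*
$$\operatorname{sgn}(\gamma)\sum_{\mathcal E}\big(w\,\mathrm{AM}-w'\,\mathrm{GM}\big)\ \ge\ c|a|\sum_{\mathcal E}w\,(\sqrt{\rho_u}-\sqrt{\rho_v})^2.\tag{3}$$

The lemma assumes no regularity of $\rho$. We can therefore take $\rho$ to be an exponential of the unknown inference error.

### 3.5 Softmin sparsifiers

**Theorem 1** *Let $M\ge1$ and $0<\epsilon\le1/2$. With a suitable $\eta$, Algorithm 1 returns a policy $P'$ on at most*
$$e^{O(M)}\,\epsilon^{-2}\,n\log^6n$$
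*edges such that, simultaneously for every $M$-bounded cost $q$,*
$$\frac{V'_{(1+\epsilon)q}(s_1)}{1+\epsilon}\ \le\ V_q(s_1)\ \le\ \frac{V'_{(1-\epsilon)q}(s_1)}{1-\epsilon}.\tag{4}$$
*The left side is $-\infty$ if its path sum diverges. If in addition $q\ge0$, then*
$$(1-\epsilon)V_q(s_1)\le V'_q(s_1)\le(1+\epsilon)V_q(s_1).\tag{5}$$

Thus two inferences on the sparse graph, at slightly different temperatures, enclose the answer for the full graph. The backward condition can be dropped at a price in size.

**Theorem 2** *With $e^{O(M/\epsilon)}n\log^6n$ edges, the conclusions of Theorem 1 hold for every forward $M$-bounded cost.*

Because these guarantees are uniform, they apply to costs fitted on the sparse graph itself. Let $\langle q\rangle$ be the average total $q$-cost of the demonstrations, which need not lie in the subgraph. Up to a constant, the true log-loss is $\mathcal L(q)=\langle q\rangle-V_q(s_1)$.

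**Corollary 1** *Let $\mathcal Q$ be a class of nonnegative costs satisfying (5). If $\hat q$ minimizes $\langle q\rangle-V'_q(s_1)/(1+\epsilon)$ over $\mathcal Q$, then $\mathcal L(\hat q)\le\mathcal L(q)+2\epsilon V_q(s_1)$ for every $q\in\mathcal Q$.*

### 3.6 Soft spanners

When every action can be undone, we can dispense with Definition 2 and also leave the start and goal unspecified. Let $P$ be the simple random walk on a connected simple undirected graph with $n\ge2$ vertices. For a nonempty goal set $\mathcal T$, define $V_{q,\mathcal T}$ by (1), with $\tau$ the hitting time of $\mathcal T$.

**Lemma 3** *There is a subgraph with $O(n\log n)$ edges in which the endpoints of every original edge are joined by a path satisfying $\sum_{v\in\text{path}}(1+\log\deg v)=O(\log n)$. Degrees refer to the original graph.*

Retaining this subgraph and pruning the other edges gives the following.

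**Theorem 3** *For every $k\ge1$ there is a policy $P'$ on $O(n^{1+1/k}\log^6n)$ edges such that, for all $q\in[0,1]^{\mathcal S}$, all goal sets $\mathcal T$ and all starts $s$,*
$$\frac1{O(k)}\ \le\ \frac{V'_{q,\mathcal T}(s)+\log n}{V_{q,\mathcal T}(s)+\log n}\ \le\ O(k).$$

## 4 Analytical Validation

### 4.1 Action-history models

The soccer model of [11] stores two recent actions in its state and offers 1433 actions per step. Consider a fixed-horizon model of this type. A state records the time and the last $\ell$ actions, all actions are always available, and the reference policy is uniform.

Suppose $|q|\le Q$. Changing one action affects at most $\ell$ states, and so does changing the final $\ell$ actions together. Every forward or backward conditional probability therefore changes by a factor of at most $e^{2\ell Q}$. Theorem 1 covers all such costs with $M=\max(1,2\ell Q)$, for any horizon and any number of actions.

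### 4.2 Lower bounds

**Theorem 4** *Each of the following holds on arbitrarily large acyclic graphs, for every policy $P'$ supported on the graph's edges.*

1. *Guarantee (4) for all $1$-bounded costs requires $\Omega(n/\epsilon^2)$ edges.*
2. *For $M\ge3$, guarantee (5) for all nonnegative $M$-bounded costs requires $\Omega(ne^{M/3})$ edges.*
3. *For $M\ge3$ and $\epsilon\le1/40$, guarantee (5) for all nonnegative forward $M$-bounded costs requires $\Omega(ne^{M/(50\epsilon)})$ edges.*
4. *Preserving the hard minimum of the total $q$-cost within any finite factor, for all nonnegative $1$-bounded costs, requires $\Omega(n^2)$ edges.*

Each factor in Theorem 1 is thus separately necessary, and the exponent in Theorem 2 has the right order. Part 2 also shows that general directed graphs require some restriction on the costs.

## 5 Conclusions

A single sparse subgraph supports softmin inference with two-sided bounds for every state cost that has a bounded effect on individual decisions. Monfort et al. found that replacing min by softmin makes search harder. For sparsification the same replacement helps: the hard minimum may need every edge where the softmin needs only nearly linearly many.

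The method removes transitions rather than states, and it needs one inference under the reference costs. Reference costs may depend arbitrarily on edges, but learned costs must depend on states. We have not optimized constants or run experiments, and we do not claim that the stretch in Theorem 3 is optimal.

## A Proofs

**Proof 1 (of Lemma 1)** We use the matrix Rademacher bound [14]. For fixed $d\times d$ matrices $Z_i$ and independent uniform signs $\xi_i$,
$$\Pr\Big[\Big\|\sum\xi_iZ_i\Big\|\ge x\Big]\le2d\,e^{-x^2/(2v)},\qquad v=\max\Big(\Big\|\sum Z_iZ_i^\top\Big\|,\Big\|\sum Z_i^\top Z_i\Big\|\Big).$$

Consider one round, with $m\ge16n$ edges and current energy $E$. The leverages sum to the rank of the Laplacian, which is at most $2n$. Hence at least $m/2$ edges have leverage at most $4n/m$.

Any $4n$ edges on $2n$ vertices contain a subgraph of minimum degree three, and so contain a cycle of length at most $\ell=O(\log n)$. We therefore extract at least $m/(4\ell)$ cycles. They have even length because the graph of copies is bipartite. The update preserves degrees and nonnegativity.

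Let $\Gamma$ be one of the cycles, with alternating signs $\varsigma_e$, smallest weight $\alpha$ and any fixed vertex $o$. The signs cancel at every vertex, so
$$Z_\Gamma(f,g):=\alpha\sum_{e=(u,v)\in\Gamma}\varsigma_ef(u^+)g(v^-)
=\alpha\sum_{e\in\Gamma}\varsigma_e\big(f(u^+)-f(o)\big)\big(g(v^-)-g(u^+)\big).$$
By Cauchy–Schwarz, $|Z_\Gamma(f,g)|\le\ell\sqrt{E_\Gamma(f)E_\Gamma(g)}$, where $E_\Gamma$ is the energy on $\Gamma$. The leverage bound gives $E_\Gamma\le(4n\ell/m)E$.

Regard $Z_\Gamma$ as an operator on functions with norm $\sqrt E$, modulo those of zero energy. Since the cycles are edge-disjoint,
$$\sum_\Gamma\|Z_\Gamma g\|^2\le\frac{4n\ell^3}m\sum_\Gamma E_\Gamma(g)\le\frac{4n\ell^3}mE(g).$$
The same holds for the transposes. With probability at least $3/4$, the new weights are therefore $O(\ell^2\sqrt{n/m})$-close to the current ones. With probability at least $1/2$, at least half of the cycles lose a designated lightest edge. So the update is kept with probability at least $1/4$.

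Each kept update multiplies $m$ by at most $1-1/(8\ell)$. The errors incurred while $m>m_0$ therefore sum to $O(\ell^3\sqrt{n/m_0})$. This is at most $\eta/2$ for a suitable $m_0=O(n\ell^6/\eta^2)$. By induction, every intermediate energy is at most $2E_w$, so the total error relative to $E_w$ is at most $\eta$. Each round needs only polynomial-time linear algebra and graph search. ∎

**Proof 2 (of Lemma 2)** On each edge put
$$\sigma=\log(\rho_u/\rho_v),\qquad D=\max(\rho_u,\rho_v)\min(1,\sigma^2+y^2).$$
Then $\mathrm{GM}=\rho_ue^{y-\gamma\sigma}$ and $D\ge(\sqrt{\rho_u}-\sqrt{\rho_v})^2$. We also have $|\gamma|\le3/8$, $|y|\le2M$ and $p:=1-2a-b\in[3/8,13/8]$.

*Step 1: the gap on one edge.* Suppose positive numbers $x_i$ have geometric mean $g$ under probability weights $p_i$. Since $\sum p_i\sqrt{x_i}\ge\sqrt g$,
$$\sum p_ix_i-g\ \ge\ \sum p_i(\sqrt{x_i}-\sqrt g)^2 .$$
For $\gamma>0$, apply this with $g=\mathrm{GM}$. For $\gamma<0$, apply it with $g=\rho_ue^t$, which is the geometric mean of $\mathrm{GM},\rho_ve^{\bar t},\rho_u,\rho_v$ under the weights $(1,|b|,|a|,|a|)/p$, and multiply by $p$. In both cases,
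$$\begin{aligned}
\operatorname{sgn}(\gamma)(\mathrm{AM}-\mathrm{GM})&\ge|a|\Big[(\sqrt{\mathrm{GM}}-\sqrt g)^2+(\sqrt{\rho_u}-\sqrt g)^2+(\sqrt{\rho_v}-\sqrt g)^2\Big]\\
&\ge\frac{|a|}4\Big[(\sqrt{\rho_u}-\sqrt{\rho_v})^2+(\sqrt{\rho_u}-\sqrt{\mathrm{GM}})^2\Big].
\end{aligned}$$
Because $|1-e^{x/2}|\ge\min(1,|x|)/3$, the last bracket is at least
$$\tfrac19\max(\rho_u,\rho_v)\min(1,\sigma^2)+\tfrac19\rho_u\min\big(1,(y-\gamma\sigma)^2\big).$$
If $|\sigma|\ge1$, the first term equals $D/9$. Otherwise $\rho_u\ge\max(\rho_u,\rho_v)/e$ and $\sigma^2+y^2\le3\sigma^2+2(y-\gamma\sigma)^2$. Thus, for an absolute constant $c_1\in(0,1]$,
$$\operatorname{sgn}(\gamma)(\mathrm{AM}-\mathrm{GM})\ge c_1|a|D.\tag{6}$$

*Step 2: edges along which $\rho$ drops steeply.* Put
$$S=(3M+3)/|\gamma|,\qquad \kappa=e^{-\operatorname{sgn}(\gamma)(M+3)}.$$
Suppose $\sigma\ge S$, so that $D=\rho_u$.

- If $\gamma>0$, then $\mathrm{GM}\le\kappa\rho_u$ and $\mathrm{AM}\ge(pe^{-M}+a)\rho_u\ge(\kappa+a)\rho_u$.
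- If $\gamma<0$, then $\mathrm{GM}\ge\kappa\rho_u$ and $\mathrm{AM}\le(pe^M-|a|)\rho_u\le(\kappa-|a|)\rho_u$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Define
$$R=\chi(\sigma-S)\,\mathrm{GM}+\big(1-\chi(\sigma-S)\big)\kappa\rho_u .$$
For $\sigma\le S$ we have $R=\mathrm{GM}$, and otherwise $R$ lies between $\mathrm{GM}$ and $\kappa\rho_u$. Together with (6), this shows that on every edge
$$\operatorname{sgn}(\gamma)(R-\mathrm{GM})\ge0,\qquad \operatorname{sgn}(\gamma)(\mathrm{AM}-R)\ge c_1|a|D.\tag{7}$$

*Step 3: sparsifying $R$.* On every edge, $R=\kappa\rho_u+\sqrt{\rho_u\rho_v}\,K(\sigma,y)$, where
$$K(\sigma,y)=\chi(\sigma-S)\,\chi(y-2M)\,\chi(-y-2M)\,e^{\sigma/2}\big(e^{y-\gamma\sigma}-\kappa\big).$$
The term $\kappa\rho_u$ has the same sum under $w$ and $w'$, because out-degrees agree.

The function $K$ is smooth and is supported on $\sigma\le S+1$, $|y|\le2M+1$. There, $K$ and its derivatives of order at most six are bounded by $e^{O(S)}e^{\min(\sigma,0)/8}$, so their $L^1$ norms are $e^{O(S)}$. Fourier inversion gives
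$$K(\sigma,y)=\int_{\mathbb R^2}\hat K(\omega)e^{i(\omega_1\sigma+\omega_2y)}\,d\omega,\qquad|\hat K(\omega)|\le e^{O(S)}(1+|\omega|^2)^{-3}.$$

On the copies of states, define $f_\omega=\sqrt\rho\,\exp\big(i(\omega_1\log\rho+\omega_2\psi)\big)$. Then
$$f_\omega(u^+)\overline{f_\omega(v^-)}=\sqrt{\rho_u\rho_v}\,e^{i(\omega_1\sigma+\omega_2y)}.$$
Separating the change of modulus from the change of phase gives
$$|f_\omega(u^+)-f_\omega(v^-)|^2\le2(\sqrt{\rho_u}-\sqrt{\rho_v})^2+2\max(\rho_u,\rho_v)\min\big(4,|\omega|^2(\sigma^2+y^2)\big)\le10(1+|\omega|^2)D.$$
Applying Definition 1 to real and imaginary parts yields
$$\Big|\sum(w'-w)f_\omega(u^+)\overline{f_\omega(v^-)}\Big|\le2\eta E_w(f_\omega)\le20\eta(1+|\omega|^2)\sum wD .$$
Integrating against $|\hat K|$, we obtain $|\sum(w'-w)R|\le\eta e^{O(S)}\sum wD$.

Finally, by (7), the left side of (3) is at least
$$\operatorname{sgn}(\gamma)\sum w(\mathrm{AM}-R)-\Big|\sum(w'-w)R\Big|\ \ge\ \big(c_1|a|-\eta e^{O(S)}\big)\sum wD.$$
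Since $S\le6M/|\gamma|$, a sufficiently large $C$ gives (3) with $c=c_1/2$. ∎

**Proof 3 (of Theorems 1 and 2)** Take $a=\pm\epsilon/2$ and $\lambda=1-2a$. For Theorem 1 take $b=\operatorname{sgn}(a)/8$, so that Lemma 2 permits $\eta=\epsilon e^{-O(M)}$. For Theorem 2 take $b=0$, so that it permits $\eta=e^{-O(M/\epsilon)}$. The same $\eta$ serves both signs, and Lemma 1 gives the stated sizes.

*Reachability.* The weights $w'$ form a unit flow from $s_1$ to $s_T$. Let $U$ be the set of states unreachable from $s_1$ under $P'$. It contains neither terminal and receives no flow, so it emits none. Its indicator has zero $w'$-energy, and hence zero $w$-energy. As $\mathcal G$ is connected, $U$ is empty. Symmetrically, every state can reach $s_T$ under $P'$.

*The test function.* We use exponential reweighting in the manner of Davies [6]. Fix a cost $q$ covered by the theorem, and define
$$g_z(s)=\mathbb E_{P'}\Big[z^\tau e^{-\lambda\sum_{i<\tau}q(X_i)}\,\Big|\,X_0=s\Big].$$
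Suppose $z\in(0,1]$ and $g_z(s_1)<\infty$. By reachability, $g_z$ is positive and finite everywhere. Define $\rho$ by
$$\rho^\gamma=r^b\,e^{\lambda V_q}\,g_z .$$
Then $\rho(s_T)=1$ and $\rho(s_1)^\gamma=e^{\lambda V_q(s_1)}g_z(s_1)$.

For the functions $t,\bar t$ of Section 3.1, we have $y=\lambda t+b\log\big(r(u)/r(v)\big)$. This has the form required by Lemma 2, with
$$\psi(u^+)=\lambda\big(V_q(u)-q(u)\big)+b\log r(u),\qquad\psi(v^-)=\lambda V_q(v)+b\log r(v).$$
Substitution gives $\mathrm{GM}=\rho_u\,e^{-\lambda q(u)}g_z(v)/g_z(u)$.

Write $B=\sum_{u\ne s_T}\pi(u)\rho_u$. The one-step recurrence for $g_z$ and the identities (2) give, respectively,
$$\sum w'\,\mathrm{GM}=B/z,\qquad \sum w\,\mathrm{AM}=(1-\gamma)B+\gamma\sum_{v\ne s_1}\pi(v)\rho_v=B+\gamma\big(1-\rho(s_1)\big).\tag{8}$$

*The left inequality of (4).* Here $\gamma<0$ and $\lambda=1+\epsilon$. If $g_1(s_1)=\infty$, there is nothing to prove. Otherwise (3) and (8) with $z=1$ give $\rho(s_1)\le1$. Hence $\rho(s_1)^\gamma\ge1$, which says $V'_{\lambda q}(s_1)\le\lambda V_q(s_1)$.

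*The right inequality of (4).* Here $\gamma>0$ and $\lambda=1-\epsilon$. Since $B/z\ge B$, (3) and (8) again give $\rho(s_1)\le1$. So
$$g_z(s_1)\le e^{-\lambda V_q(s_1)}$$
for every $z\in(0,1]$ at which the left side is finite.

Now $g_z(s_1)$ is a rational power series in $z$ with nonnegative coefficients and positive radius of convergence. If that radius were at most one, the series would have a pole on its circle of convergence, and would be unbounded as $z$ increased to the radius. The bound therefore holds at $z=1$, which says $V'_{\lambda q}(s_1)\ge\lambda V_q(s_1)$.

For $q\ge0$, (5) follows from (4) and $V'_{(1-\epsilon)q}\le V'_q\le V'_{(1+\epsilon)q}$. ∎

**Proof 4 (of Corollary 1)** By (5), the minimized objective lies between $\mathcal L(q)$ and $\mathcal L(q)+2\epsilon V_q(s_1)$ for every $q\in\mathcal Q$. Compare its values at $\hat q$ and $q$. ∎

**Proof 5 (of Lemma 3)** Call $1+\log\deg v$ the length of $v$. Put $d_j=2^{2^j}$ for $j\ge0$, and give $v$ level $j$ if $d_j\le2\deg v<d_j^2$. A vertex of level $j$ has length $O(2^j)$, and $2^j=O(\log n)$.

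Some set $R_j$ of size at most $2n/\sqrt{d_j}$ contains a neighbor of every level-$j$ vertex. To see this, sample vertices with probability $2\log d_j/d_j$, and add a neighbor of each level-$j$ vertex that has none in the sample. The expected size is at most $n(1+2\log d_j)/d_j\le2n/\sqrt{d_j}$. Let each level-$j$ vertex point to a neighbor in $R_j$, and retain these edges.

Starting from $v$, follow pointers up to and including the first step that does not increase the level. If this step goes from a vertex of level $j$ to $z\in R_j$, give $v$ the label $(j,z)$, of *rank* $j$. Levels increase strictly before the last step, so the path from $v$ to $z$ has total length $O(2^j)$. At most $n$ labels are used, and at most $2n/\sqrt{d_j}$ have rank $j$.

For each $j$, form a bipartite multigraph. Its left side consists of the labels of rank at most $j$, and its right side of separate copies of the labels of rank $j$. Each original edge whose larger endpoint rank is $j$ contributes one edge between its endpoints' labels.

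Let $i$ be the least integer with $d_j^{i/2}>n$, so $i=O(1+2^{-j}\log n)$. Retain a maximal set of these edges with no cycle of length at most $4i$, counting parallel edges as cycles.

This set has at most $5n$ edges. Indeed, repeatedly deleting left vertices of degree at most one and right vertices of degree at most $2\sqrt{d_j}$ removes at most $5n$ edges. If anything remained, there would be at least $d_j^{i/2}>n$ non-backtracking walks of length $2i$ from a right vertex. Two would share an endpoint, producing a forbidden cycle.

By maximality, the labels of each omitted edge are joined by fewer than $4i$ retained edges. Connecting consecutive edges through the pointer paths gives a route of total length $O(i\,2^j)=O(\log n)$. Summing the edge counts over all levels completes the proof. ∎

**Proof 6 (of Theorem 3)** Give both orientations of every edge weight one, so that $\pi=\deg$ is both the in-degree and the out-degree. Keep the edges of Lemma 3 unchanged, and apply Lemma 1 to the others. Their energy is at most the total energy, so the resulting weights are $\eta$-close to the original ones.

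Take $M=\max\big(1,\log n/(8Ck)\big)$ and $\eta=e^{-4CM}/8$, with $C$ from Lemma 2. This gives the stated size. It also allows Lemma 2 to be applied with $a=1/4$, $b=0$ and the two weightings in either order.

Fix $q$ and $\mathcal T$. Each edge of Lemma 3 leaving $u$ has probability $1/\deg u$ under both policies. By the Bellman equation, either value function drops by at most $1+\log\deg u$ along such an edge. Hence both value functions differ by at most $\Lambda=O(\log n)$ across every original edge. Put
$$\nu=\min\big(1,M/(\Lambda+1)\big)=\Omega(1/k).$$

Now let $(w,V)$ denote either weighting with its value function, and let $(w',V')$ denote the other. Define
$$t(u,v)=\nu\big(V(u)-q(u)-V(v)\big),\qquad\rho=e^{2\nu V-4V'}.$$
Then $|t|\le M$, the function $y=t/2$ has the required form, and $\rho=1$ on $\mathcal T$.

For every $u$ we have $\sum_vw(u,v)e^{t(u,v)}\le\pi(u)$. Outside $\mathcal T$ this is Jensen's inequality applied to the Bellman equation, and on $\mathcal T$ it holds because $t\le0$. Therefore
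$$\sum w\,\mathrm{AM}\le\sum_u\pi(u)\rho_u.$$

On the other side, $\mathrm{GM}=\rho_ue^{V'(u)-V'(v)-\nu q(u)/2}$. For $u\notin\mathcal T$, the Bellman equation for $V'$ gives
$$\sum_vw'(u,v)\,\mathrm{GM}=\pi(u)\rho_ue^{(1-\nu/2)q(u)}\ge\pi(u)\rho_u .$$
Lemma 2 now yields
$$\frac c4\sum w(\sqrt{\rho_u}-\sqrt{\rho_v})^2\le\sum_{u\in\mathcal T}\pi(u)\le n^2 .$$

Every state is joined to $\mathcal T$ by fewer than $n$ edges of weight one, so $\sqrt{\rho(s)}=O(n^2)$. Taking logarithms gives $\nu V(s)/2\le V'(s)+O(\log n)$. The two orders of the weightings give the two claimed inequalities. ∎

**Proof 7 (of Theorem 4)** For parts 1, 2 and 4, place two layers of $N$ states between the start and the goal. Include all edges between consecutive layers, and use the uniform policy. The two visited states remain independent under every state cost. Any cost whose range has length at most $M$ is therefore $M$-bounded.

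*Part 1.* Apply the right inequality of (4) to $q=\delta f$, and let $\delta\to0$ with both signs. At first order, the total of $f$ along the path has the same mean under both policies. At second order, its variances satisfy $(1-\epsilon)\operatorname{Var}'\le\operatorname{Var}$.

The joint law of the two states under $P'$ is thus $J/N$ for a doubly stochastic matrix $J$. If $J$ has $m$ nonzero entries, then $\|J\|_F^2\ge N^2/m$. Its second singular value therefore satisfies $\sigma_2^2\ge(N^2/m-1)/N$.

Let $f$ consist of the corresponding singular vectors on the two layers, with mean zero and variance one. Then $\operatorname{Var}=2$ and $\operatorname{Var}'=2+2\sigma_2$, so $\sigma_2\le2\epsilon$. For $N\ge\epsilon^{-2}$, this gives $m\ge N/(5\epsilon^2)$.

*Part 2.* Let $N$ be the largest integer below $e^{M/3}$. If an edge $(u,v)$ between the layers is missing, charge $M$ at all layer states other than $u$ and $v$. Then $V_q(s_1)\le2\log N<2M/3$, while $V'_q(s_1)\ge M$. This contradicts (5), so all $N^2$ edges are needed.

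*Part 4.* For any $N$, use the same costs with $M=1$. A missing edge raises the minimum from zero to at least one.

*Part 3.* Let $h=\lfloor M/\epsilon\rfloor$ and $N=2^h$. The start is the root of a binary tree of depth $h$. Every leaf leads to each of $N$ further states, and these lead to the goal. The reference policy is uniform. Applying (5) to an infinitesimal cost on one leaf shows that $P'$ reaches that leaf with probability at most $(1+\epsilon)/N$.

Suppose $P'$ has at most $\tfrac12Ne^{h/50}$ edges. For a leaf $z\in\{0,1\}^h$, let $U_z$ be the set of leaves within Hamming distance $0.4h$ of $z$. By Hoeffding's inequality, $|U_z|\le Ne^{-h/50}$. Averaging over $z$, some $U_z$ has at most $N/2$ retained outgoing edges.

Charge $M$ at the heads of those edges. For $1\le i\le h$, also charge one at each tree state of depth $i$ whose last bit differs from $z_i$. The values of a state's successors differ by at most one inside the tree, and by at most $M$ at the leaves. So this cost is forward $M$-bounded.

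Let $\beta=-\log\frac{1+e^{-1}}2<0.38$. At least half of the final states are free, so
$$V_q(s_1)\le\beta h+\log2.$$

Reweighting the uniform law on leaves by the tree costs makes the mismatches independent, each with probability $1/(1+e)<0.27$. Under this law, Hoeffding's inequality gives the complement of $U_z$ probability at most $e^{-0.03h}\le e^{-M}$. Every retained path through $U_z$ pays $M$, so
$$e^{-V'_q(s_1)}\le(1+\epsilon)e^{-\beta h}\cdot2e^{-M}.$$
Thus $V'_q(s_1)\ge\beta h+M-\log3$, whereas $(1+\epsilon)V_q(s_1)\le\beta h+0.38M+0.72$. For $M\ge3$, this contradicts (5).

To obtain arbitrarily large graphs in parts 2 and 3, connect copies in series. Costs supported inside one copy force the same edge bound in that copy, and the bounds add. ∎
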